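# A Short Convergence Proof for Parallel-Sequential Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel-Sequential Federated Learning (PSFL) trains a model along several sequences of clients and averages the results. Zhou *et al.* bounded its convergence for smooth convex losses by coupling a descent lemma with an implicit bound on client drift. We give a shorter, self-contained proof in which one explicit second-moment estimate controls both the drift and the global update. The proof improves the constants and doubles the admissible learning rate. We also isolate a sampling condition that the original proof uses without stating it. The condition holds for uniform sampling without replacement and for the PSFL sampler with equal groups, and the original bound is false without some condition of this kind. Our theorem covers every unbiased strategy and implies the original bound, with its exact constants, under a weaker condition than the original proof uses.**

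***Index Terms*—Federated Learning, Convergence Analysis, Client Drift, Client Sampling.**

## I. Introduction

In Federated Learning (FL), clients may update a shared model side by side or one after another. The PSFL framework of Zhou, Zhao, Xu, Xiao, Wu, and Zhang [1] combines the two modes. Its main result [1, Theorem 1] bounds the optimization error for any number of sequences of any lengths, and the design of the framework rests on this bound. A proof has to meet two challenges.

The first is client drift: each gradient is evaluated at a local model that depends on the earlier clients in its sequence. The proof in [1] compares this gradient with the gradient at the global model, and then compares the latter with the gradient at the optimum. Both the drift and the optimality gap therefore reappear among the error terms and must be eliminated. We never evaluate a gradient at the global model. Comparing directly with the optimum gives explicit error terms, and their only part that depends on the trajectory is cancelled by a term that smooth convexity supplies.

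The second is the dependence among sampled clients. Unbiasedness, as defined in [1], constrains each position separately. The proof in [1] also needs the gradients at the optimum not to reinforce one another along a sequence. We measure this effect by a parameter $B_\Pi$, which equals the usual heterogeneity $B$ for the natural samplers.

Our contributions are as follows:

- We prove the PSFL bound from one three-point inequality and one second-moment estimate, both derived in a few lines. No lemma is imported, and no drift recursion is solved.
- We obtain smaller constants and extend the learning-rate range from $\eta LS<1/5$ to $\eta LS\le\sqrt2-1$.
- We recover the bound of [1] whenever $B_\Pi\le 2B$, whereas its original proof uses $B_\Pi=B$. A counterexample shows that position-wise unbiasedness alone is insufficient.

## II. Related Works

Two lines of work bear on our proof.

**Parallel and Sequential FL:** Karimireddy *et al.* [2] analyzed parallel FL through a three-point inequality and a drift lemma. Li and Lyu [3] developed this approach for sequential FL, and Zhou *et al.* [1] extended it to PSFL. The proof in [1] is the only earlier proof of the PSFL bound that we know of. It consists of two lemmas, each with a four-term decomposition, and invokes two further lemmas from [3]. We retain its potential, the squared distance to the optimum, and its final telescoping step.

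**Shuffled Gradient Methods:** A single sequence that visits every client with exact gradients is a shuffled gradient method. Its convex theory is due to Mishchenko *et al.* [4] and Nguyen *et al.* [5], among others, and Liu [6] recently extended it to much larger learning rates. The cancellation that we use comes from this literature. It is explicit in the primal-dual analysis of Cai, Lin, and Diakonikolas [7, Lemmas 1 and 3], who keep the squared gradient differences to the optimum and charge the movement within an epoch to them. To our recollection, a similar device underlies [5, Lemma 7]. These results concern full passes and do not cover partial participation, gradient noise, or several sequences. What we add is that a single estimate, Eq. (11), handles all three features and lets the same cancellation pay for both the drift and the global update.

## III. Framework and Problem Formulation

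### A. The PSFL Framework

We follow the notation of [1]. Client $n\in\mathcal N=\{1,\dots,N\}$ has a differentiable loss $F_n:\mathbb R^d\to\mathbb R$, and $\mathbf x^*$ is a minimizer of

$$F(\mathbf x)=\frac1N\sum_{n=1}^N F_n(\mathbf x).\tag{1}$$

**Definition 1 (Training Structure).** *A training structure consists of $W$ sequences with lengths $S_1,\dots,S_W\ge1$. We write $S=\max_w S_w$ and $N_0=\sum_w S_w$.*

Training starts from a fixed $\bar{\mathbf x}^{(0)}$ and lasts $R\ge1$ rounds. At the start of round $r$, a sampling strategy $\Pi$ assigns a client $\pi_m^w$ to position $m$ of sequence $w$. We omit the round from this notation. Each sequence starts at $\mathbf x^{(r)}_{w,0}=\bar{\mathbf x}^{(r)}$ and computes

$$\mathbf x^{(r)}_{w,m}=\mathbf x^{(r)}_{w,m-1}-\eta\,\mathbf g^{(r)}_{w,m},\qquad m=1,\dots,S_w,\tag{2}$$

where $\mathbf g^{(r)}_{w,m}$ is a stochastic gradient of $F_{\pi_m^w}$ at $\mathbf x^{(r)}_{w,m-1}$. The global models and the output are

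$$\bar{\mathbf x}^{(r+1)}=\frac1W\sum_{w=1}^W\mathbf x^{(r)}_{w,S_w},\qquad \widetilde{\mathbf x}=\frac1{R+1}\sum_{r=0}^R\bar{\mathbf x}^{(r)}.\tag{3}$$

### B. Problem Formulation

Let $\tilde\eta=\eta N_0/W$ and $r_0=\|\bar{\mathbf x}^{(0)}-\mathbf x^*\|^2$. Our target is the conclusion of [1, Theorem 1]. For $\eta\le c_0/(LS)$ with $0<c_0<1/5$, it reads

$$\mathbb E[F(\widetilde{\mathbf x})-F(\mathbf x^*)]\le\frac{r_0}{b\tilde\eta R}+\frac{\tilde\eta}{b}(\alpha W+\beta),\tag{4}$$

where

$$b=\frac{16c_0^3-28c_0^2-24c_0+6}{3(1-2c_0^2)},\quad \alpha=\frac{4c_0(1+2c_0)}{1-2c_0^2}\cdot\frac{\sigma^2+B}{N_0}+\frac{4B}{N_0},\quad \beta=\frac{4\sigma^2}{N_0}.\tag{5}$$

The constants $L$, $\sigma^2$, and $B$ are defined next.

## IV. Convergence Analysis

We work under the four assumptions of [1].

**Assumption 1 (Smoothness).** *Every $\nabla F_n$ is $L$-Lipschitz, where $L>0$.*

**Assumption 2 (Convexity).** *Every $F_n$ is convex.*

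**Assumption 3 (Gradient noise).** *Every update uses a fresh data sample, and its stochastic gradient is unbiased with variance at most $\sigma^2$.*

The mean and variance here are conditional on the earlier rounds, the current client assignment, and the samples at earlier positions, with positions $(w,m)$ ordered lexicographically.

**Assumption 4 (Heterogeneity).** *$\frac1N\sum_{n=1}^N\|\nabla F_n(\mathbf x^*)\|^2=B$ for a constant $B>0$.*

**Definition 2 (Unbiasedness).** *A strategy $\Pi$ is unbiased if, given the earlier rounds, each $\pi_m^w$ is uniform on $\mathcal N$. For such a strategy, we set*

$$B_\Pi=\max_{r,w,m}\ \frac1m\,\mathbb E\Big\|\sum_{j=1}^m\nabla F_{\pi_j^w}(\mathbf x^*)\Big\|^2.\tag{6}$$

Taking $m=1$ gives $B_\Pi\ge B$, and the Cauchy–Schwarz inequality gives $B_\Pi\le SB$. The proof in [1] bounds the expectation in Eq. (6) by $mB$, both in its Eq. (35) and in passing from its Eq. (33) to its Eq. (28). That is, it uses $B_\Pi=B$. Section V examines this condition.

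We now state the main results, which are proved in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\Pi$ is unbiased, and $0<\eta\le c_0/(LS)$ with $0<c_0\le\sqrt2-1$. Then*

$$\mathbb E[F(\widetilde{\mathbf x})-F(\mathbf x^*)]\le\frac{r_0}{2\tilde\eta(R+1)}+\eta C,\qquad C=B_\Pi+\frac{\sigma^2}{W}+\frac{c_0}{2}(B_\Pi+\sigma^2).\tag{7}$$

Enlarging the constants yields the theorem of [1] and its tuned rate [1, Corollary 1].

**Corollary 1.** *If in addition $c_0<1/5$ and $B_\Pi\le2B$, then Eq. (4) holds. For $r_0>0$, the choice $\tilde\eta=\min\big\{\sqrt{\tfrac{r_0}{R(\alpha W+\beta)}},\tfrac{c_0N_0}{LSW}\big\}$ then gives*

$$\mathbb E[F(\widetilde{\mathbf x})-F(\mathbf x^*)]\le\frac{r_0LSW}{bc_0N_0R}+\frac2b\sqrt{\frac{r_0(\alpha W+\beta)}{R}}.\tag{8}$$

## V. Client Sampling

This section shows that the condition on $B_\Pi$ holds for the natural samplers and cannot be dropped. Neither fact is used in the proof of Theorem 1.

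### A. Uniform and Partition-based Sampling

*Uniform sampling* fills the $N_0$ positions uniformly at random without replacement. The *partition-based sampling* of [1, Section V-C] uses sequences of a common length $S$ and divides the clients into $S$ groups according to their past training times. Each sequence draws one client uniformly from every group, without replacement across sequences, and visits these clients in uniformly random order. We take the groups to be of equal size. Otherwise the strategy is only approximately unbiased and falls outside [1, Theorem 1] as well.

**Theorem 2.** *Both strategies are unbiased and satisfy $B_\Pi=B$.*

*Proof.* This is the usual covariance calculation for sampling without replacement (cf. [4, Lemma 1]). Condition on the earlier rounds. Both strategies use $K$ groups of equal size, where uniform sampling has $K=N$ singleton groups. Each position receives a uniform member of a uniform group, which proves unbiasedness.

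Let $\boldsymbol\mu_a$ be the mean of $\nabla F_n(\mathbf x^*)$ over group $a$, so that $\sum_a\boldsymbol\mu_a=K\nabla F(\mathbf x^*)=0$. Two positions $j\ne l$ of one sequence receive a uniform pair of distinct groups and independent uniform members of those groups. Hence

$$\mathbb E\langle\nabla F_{\pi_j^w}(\mathbf x^*),\nabla F_{\pi_l^w}(\mathbf x^*)\rangle=\frac{\sum_{a\ne a'}\langle\boldsymbol\mu_a,\boldsymbol\mu_{a'}\rangle}{K(K-1)}=-\frac{\sum_a\|\boldsymbol\mu_a\|^2}{K(K-1)}\le0.$$

Expanding the square in Eq. (6) gives $B_\Pi\le B$. □

### B. Insufficiency of Unbiasedness Alone

**Theorem 3.** *There are losses satisfying Assumptions 1–4 and an unbiased strategy, with no client repeated within a round, for which Eq. (4) fails at $c_0=1/10$ and $\eta=c_0/(LS)$.*

*Proof.* Take $d=W=R=1$, $S\ge400$, $N=2S$, and exact gradients. Half of the clients have loss $(x-1)^2/2$, and the others have loss $(x+1)^2/2$. Then $x^*=0$, $L=B=1$, and $\sigma=0$. Choose one half by a fair coin and visit it in uniformly random order. This strategy is unbiased.

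Start at $\bar x^{(0)}=0$ with $\eta=1/(10S)$. Then $|\bar x^{(1)}|=1-(1-\eta)^S\ge1-e^{-1/10}>0.095$, so

$$F(\widetilde x)-F(x^*)=|\bar x^{(1)}|^2/8>10^{-3}.$$

However, $r_0=\beta=0$, $b>1.13$, and $\alpha N_0<4.5$. The right-hand side of Eq. (4) is therefore $\eta\alpha N_0/b<4\eta\le10^{-3}$. □

In this example $\eta B_\Pi=1/10$ for every $S$, so the term $\eta B_\Pi$ in Eq. (7) is necessary up to an absolute constant.

## VI. Conclusion

Comparing each local gradient directly with the gradient at the optimum reduces the convergence analysis of PSFL to two elementary estimates and the inequality $c_0^2+2c_0\le1$. The resulting bound holds for every training structure and every unbiased strategy. It improves the bound of [1] under the sampling condition used there, and it quantifies the cost of correlated sampling when that condition fails.

## Appendix

### A. Proof of Theorem 1

Fix a round $r<R$, and write $\mathbf x=\bar{\mathbf x}^{(r)}$ and $\mathbf x^+=\bar{\mathbf x}^{(r+1)}$. For a position $i=(w,m)$, let $f_i=F_{\pi_m^w}$, $\mathbf y_i=\mathbf x^{(r)}_{w,m-1}$, and $\mathbf g_i=\mathbf g^{(r)}_{w,m}$. Decompose

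$$\mathbf g_i=\mathbf u_i+\nabla f_i(\mathbf x^*)+\mathbf e_i,\qquad \mathbf u_i=\nabla f_i(\mathbf y_i)-\nabla f_i(\mathbf x^*).\tag{9}$$

All second moments are finite by Assumptions 1 and 3. By Assumption 3, the noises $\mathbf e_i$ are martingale differences with $\mathbb E\|\mathbf e_i\|^2\le\sigma^2$. They are orthogonal in expectation to one another, to $\mathbf x-\mathbf x^*$, and to every $\nabla f_j(\mathbf x^*)$.

For a set $I$ of positions, put $U_I=\sum_{i\in I}\mathbb E\|\mathbf u_i\|^2$. We write $U_w$ when $I$ is sequence $w$, and $U=\sum_wU_w$.

*1) A three-point inequality.* For any $\mathbf p$, smoothness, convexity, and smoothness again give

$$\begin{aligned}
f_i(\mathbf x)-\tfrac L2\|\mathbf y_i-\mathbf x\|^2+\langle\nabla f_i(\mathbf y_i),\mathbf p-\mathbf x\rangle
&\le f_i(\mathbf y_i)+\langle\nabla f_i(\mathbf y_i),\mathbf p-\mathbf y_i\rangle\le f_i(\mathbf p)\\
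&\le f_i(\mathbf x^*)+\langle\nabla f_i(\mathbf x^*),\mathbf p-\mathbf x^*\rangle+\tfrac L2\|\mathbf p-\mathbf x^*\|^2.
\end{aligned}$$

Taking $\mathbf p=\mathbf x^*+\mathbf u_i/L$, as in the classical proof of co-coercivity [8, Theorem 2.1.5], we get

$$\langle\nabla f_i(\mathbf y_i),\mathbf x-\mathbf x^*\rangle\ge f_i(\mathbf x)-f_i(\mathbf x^*)+\frac{\|\mathbf u_i\|^2}{2L}-\frac L2\|\mathbf y_i-\mathbf x\|^2.\tag{10}$$

*2) A second-moment estimate.* Let $I$ be a union of initial segments of $k$ sequences. Then

$$\begin{aligned}
\mathbb E\Big\|\sum_{i\in I}\mathbf g_i\Big\|^2
&\le2\,\mathbb E\Big\|\sum_{i\in I}\mathbf u_i\Big\|^2+2\,\mathbb E\Big\|\sum_{i\in I}\nabla f_i(\mathbf x^*)\Big\|^2+2|I|\sigma^2\\
&\le2|I|\,(U_I+kB_\Pi+\sigma^2).
\end{aligned}\tag{11}$$

The first line separates the $\mathbf u_i$ by $\|\mathbf a+\mathbf a'\|^2\le2\|\mathbf a\|^2+2\|\mathbf a'\|^2$ and uses the orthogonality of the noise. The second applies Cauchy–Schwarz to the $|I|$ terms of the first sum and to the $k$ segments of the second sum, followed by Eq. (6).

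The vector $\mathbf x-\mathbf y_{(w,m)}$ is $\eta$ times the sum of the first $m-1$ gradients of sequence $w$, and $\mathbf x-\mathbf x^+$ is $\eta/W$ times the sum of all $N_0$ gradients. We apply Eq. (11) with $k=1$ and with $k=W$. Since $\sum_{m=1}^{S_w}2(m-1)\le SS_w$ and $N_0\le SW$, this gives

$$\sum_i\mathbb E\|\mathbf y_i-\mathbf x\|^2\le\eta^2S\sum_wS_w(U_w+B_\Pi+\sigma^2)\le\eta^2S^2U+\eta^2SN_0(B_\Pi+\sigma^2),\tag{12}$$

$$\mathbb E\|\mathbf x^+-\mathbf x\|^2\le\frac{2\eta^2N_0}{W^2}(U+WB_\Pi+\sigma^2)\le\frac{2\eta^2S}{W}U+2\eta\tilde\eta\Big(B_\Pi+\frac{\sigma^2}W\Big).\tag{13}$$

*3) Cancellation.* Let $D_r=\mathbb E\|\bar{\mathbf x}^{(r)}-\mathbf x^*\|^2$ and $\Delta_r=\mathbb E[F(\bar{\mathbf x}^{(r)})-F(\mathbf x^*)]$. Unbiasedness gives $\mathbb E[f_i(\mathbf x)-f_i(\mathbf x^*)]=\Delta_r$. We expand the square, insert Eq. (10), and then use Eqs. (12) and (13) with $\eta LS\le c_0$:

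$$\begin{aligned}
D_{r+1}&=D_r-\frac{2\eta}W\sum_i\mathbb E\langle\nabla f_i(\mathbf y_i),\mathbf x-\mathbf x^*\rangle+\mathbb E\|\mathbf x^+-\mathbf x\|^2\\
&\le D_r-2\tilde\eta\Delta_r-\frac{\eta U}{LW}+\frac{\eta L}{W}\sum_i\mathbb E\|\mathbf y_i-\mathbf x\|^2+\mathbb E\|\mathbf x^+-\mathbf x\|^2\\
&\le D_r-2\tilde\eta\Delta_r-(1-c_0^2-2c_0)\frac{\eta U}{LW}+2\tilde\eta\eta C.
\end{aligned}\tag{14}$$

The term containing $U$ can be dropped because $c_0\le\sqrt2-1$. Summing over $r<R$ gives

$$2\tilde\eta\sum_{r=0}^{R-1}\Delta_r+D_R\le r_0+2\tilde\eta\eta CR.$$

Smoothness and $L\tilde\eta\le c_0<1$ give $2\tilde\eta\Delta_R\le L\tilde\eta D_R\le D_R$, so the left-hand side is at least $2\tilde\eta\sum_{r=0}^R\Delta_r$. Dividing by $2\tilde\eta(R+1)$ and using the convexity of $F$ proves Eq. (7). □

### B. Proof of Corollary 1

For $0<c_0<1/5$, the numerator of $b$ exceeds $6-\frac{24}5-\frac{28}{25}>0$. It falls short of twice the denominator by $24c_0+16c_0^2(1-c_0)>0$. Thus $0<b<2$. Since $B_\Pi\le2B$, we also have

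$$2\eta C\le\eta\Big(4B+\frac{4\sigma^2}W+4c_0(B+\sigma^2)\Big)\le\tilde\eta(\alpha W+\beta).$$

Each term of the bound in Eq. (7) is therefore at most the corresponding term of Eq. (4).

The stated choice of $\tilde\eta$ satisfies $\eta\le c_0/(LS)$. Substituting

$$\frac1{\tilde\eta}\le\frac{LSW}{c_0N_0}+\sqrt{\frac{R(\alpha W+\beta)}{r_0}},\qquad\tilde\eta\le\sqrt{\frac{r_0}{R(\alpha W+\beta)}}$$

into Eq. (4) gives Eq. (8). □
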